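\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\comp}{comp}

\title{SGD with Memory: A Short Proof by Shifting the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressing stochastic gradients saves communication, and a memory of the
compression errors keeps the method convergent. Stich, Cordonnier and Jaggi
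proved that on smooth strongly convex problems this scheme retains the leading
term of the rate of SGD. Their analysis, now standard, subtracts the memory from
the iterate and then estimates the perturbations that this creates.

We add the memory to the minimizer instead. Evaluating strong convexity and
smoothness at this one point gives the progress inequality with no cross term to
estimate. A two-step argument then bounds the memory for every shift of the
stepsize schedule, without a case distinction or a tuning parameter. The result
is a short, elementary proof of their theorem, over its whole parameter range and
with every term of the bound at least halved.
\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) minimizes an average
$f=\frac1n\sum_{i=1}^n f_i$ of functions on $\R^d$ by stepping along the negative
gradient of a randomly drawn $f_{i_t}$. When transmitting $d$ numbers per step is
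too expensive, one can send a compressed step and store the remainder for later.
This gives \emph{SGD with memory}, also called error feedback:
\begin{align}
 \bg_t &:= \comp_k\bigl(\mm_t+\eta_t\nabla f_{i_t}(\xx_t)\bigr)\,, &
 \xx_{t+1} &:= \xx_t-\bg_t\,, &
 \mm_{t+1} &:= \mm_t+\eta_t\nabla f_{i_t}(\xx_t)-\bg_t\,. \label{eq:alg}
\end{align}
Here $\mm_0=\mathbf{0}$, $\eta_t>0$ is the stepsize, and $\comp_k$ may, for
example, keep only the $k$ coordinates of largest magnitude.

The main theorem of Stich, Cordonnier and Jaggi~\cite[Theorem~2.4]{SCJ} states
that for stepsizes proportional to $\frac{1}{a+t}$, compression affects only the
lower order terms of the convergence rate. A proof has to deal with two
difficulties. First, the sequence that moves by uncompressed steps is
$\xx_t-\mm_t$, whereas the gradients are evaluated at $\xx_t$. Second, the theorem
admits small shifts $a$, for which the stepsize initially decays faster than the
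memory contracts, so that the obvious induction for
$\E\norm{\mm_t}^2=\cO(\eta_t^2)$ fails. In this paper we resolve each difficulty in
a few lines.

\subsection{Related Work}
Error feedback was used for training neural networks by Seide et
al.~\cite{Seide}. The analysis in~\cite{SCJ} builds on the perturbed iterates of
Mania et al.~\cite{Mania}. We keep its overall plan (one-step progress, a memory
bound, weighted averaging), the update identity for $\xx_t-\mm_t$, and the final
telescoping sum. Polynomially weighted averages of this kind appear
in~\cite{Lacoste,ShamirZhang}.

Short memory bounds are known when the second difficulty is absent. Karimireddy et
al.~\cite{EFSign} treat constant stepsizes, and Basu et al.~\cite{Basu} treat
shifts $a>4d/k$. Stich and Karimireddy~\cite{SK} remove the bounded gradient
assumption and improve the dependence on $d/k$; see~\cite{Beznosikov,Gorbunov} for
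distributed versions. The descent lemma of~\cite{SK} is proved with the same four
estimates as that of~\cite{SCJ}, which we recall in Section~\ref{sec:cross}. It
also requires $\eta_t\le\frac1{4L}$, which the theorem studied here does not. Berg
Thomsen et al.~\cite{Tight1,Tight2} derive tight contraction factors for exact
gradients and constant stepsizes.

Our one-step argument has several relatives. Comparing a lower and an upper model
of $f$ at a common point is the classical route to
co-coercivity~\cite[Theorem~2.1.5]{Nesterov}, and optimizing over that point gives
the interpolation inequality of Taylor et al.~\cite{Taylor}. Moving comparators
are familiar from online learning~\cite{Zinkevich}, and Mishchenko et
al.~\cite{RR} analyze random reshuffling by measuring distances to shifted
minimizers. The ``perturbed strong convexity'' lemma of~\cite{Scaffold} can be
applied to the same inner product as our estimate, but it then yields the function
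value at $\xx_t-\mm_t$ and not at $\xx_t$. To our knowledge, the use of
$\xx^\star+\mm_t$ as the comparison point and the two-step memory bound are new in
the analysis of error feedback.

\subsection{Contributions}
Let the $f_i$ be differentiable, and let $f$ have minimizer $\xx^\star$ and minimum
$f^\star$. We assume that for some $0<\mu\le L$ and all $\xx,\zz\in\R^d$,
\begin{align}
 f(\xx)+\lin{\nabla f(\xx),\zz-\xx}+\frac{\mu}{2}\norm{\zz-\xx}^2
 \;\le\; f(\zz) \;\le\; f^\star+\frac{L}{2}\norm{\zz-\xx^\star}^2\,,
 \label{eq:models}
\end{align}
and we write $\kappa:=L/\mu$. The left inequality is the definition of $\mu$-strong
convexity. The right one holds if every $f_i$ is $L$-smooth,\footnote{That is,
$f_i(\zz)\le f_i(\xx)+\lin{\nabla f_i(\xx),\zz-\xx}+\frac L2\norm{\zz-\xx}^2$ for
all $\xx,\zz$. Take $\xx=\xx^\star$, average over $i$, and use
$\nabla f(\xx^\star)=\mathbf{0}$.} as is assumed in~\cite{SCJ}. We simplify the
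proof of~\cite[Theorem~2.4]{SCJ} in both of its substantial steps.
\begin{itemize}
\item \emph{Progress.} One substitution, $\zz=\xx^\star+\mm_t$
in~\eqref{eq:models}, replaces the four estimates of the standard argument. It also
reduces the weight of the memory, relative to the optimality gap, from $\mu+2L$ to
$L/2$.
\item \emph{Memory.} The proof in~\cite{SCJ} combines two recursive bounds, treats
early and late iterations separately, and matches the two regimes through
parameters $\alpha$ and $\rho$. We use one recursion twice: first to see that the
memory is bounded, and then to see that a bounded memory must decay like $\eta_t$.
\end{itemize}
The proof relies on no result of the papers cited above.
Section~\ref{sec:algorithm} states the theorem, Section~\ref{sec:proof} derives it
from two lemmas, and Appendix~\ref{app:lemmas} proves the lemmas.

\section{SGD with Memory}\label{sec:algorithm}
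We fix the class of compressors, explain the idea of the proof, and then state the
convergence bound.

\subsection{Compression Operators}
\begin{definition}[$k$-contraction, \cite{SCJ}]
Let $0<k\le d$ be real and put $\delta:=k/d$. A deterministic or random map
$\comp_k\colon\R^d\to\R^d$ is a \emph{$k$-contraction} if
\begin{align}
 \E\norm{\xx-\comp_k(\xx)}^2\le(1-\delta)\norm{\xx}^2
 \qquad\text{for all }\xx\in\R^d\,. \label{eq:contraction}
\end{align}
\end{definition}
For integer $k$, keeping a uniformly random set of $k$ coordinates gives equality
in~\eqref{eq:contraction}, and keeping the $k$ largest in magnitude can only do
better. Values $k<1$ are allowed throughout.

\subsection{Avoiding the Cross Term}\label{sec:cross}
The compressed step $\bg_t$ cancels when the last two equations in~\eqref{eq:alg}
are subtracted:
\begin{align}
 \xx_{t+1}-\mm_{t+1}=\xx_t-\mm_t-\eta_t\nabla f_{i_t}(\xx_t)\,.
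 \label{eq:identity}
\end{align}
Progress is therefore governed by $\lin{\nabla f(\xx_t),\xx_t-\mm_t-\xx^\star}$.
The standard argument~\cite{SCJ,SK} splits off the cross term
$\lin{\nabla f(\xx_t),\mm_t}$ and applies strong convexity to the rest. Young's
inequality bounds the cross term, a further inequality converts the resulting
$\norm{\nabla f(\xx_t)}^2$ into a function value, and a relaxed triangle inequality
converts $\norm{\xx_t-\xx^\star}^2$ back into $\norm{\xx_t-\mm_t-\xx^\star}^2$.

The split is unnecessary. Since $\xx_t-\mm_t-\xx^\star=\xx_t-(\xx^\star+\mm_t)$,
strong convexity applies to the whole inner product, with $\xx^\star+\mm_t$ as the
second point. The price is $f(\xx^\star+\mm_t)-f^\star$, and this is quadratic in
$\mm_t$ because the gradient vanishes at $\xx^\star$.

\subsection{Algorithm and Convergence Results}
In~\eqref{eq:alg} the starting point $\xx_0$ is fixed, each $i_t$ is uniform on
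$\{1,\dots,n\}$ and independent of the past, and $\comp_k$ is a $k$-contraction
that uses fresh randomness in each call. As in~\cite{SCJ}, the stepsizes and the
output after $T\ge1$ steps are
\begin{align}
 \eta_t&:=\frac{8}{\mu(a+t)}\,, &
 \bar\xx_T&:=\frac1{S_T}\sum_{t=0}^{T-1}(a+t)^2\,\xx_t\,, &
 S_T&:=\sum_{t=0}^{T-1}(a+t)^2\,. \label{eq:schedule}
\end{align}
For $a\ge1$ we have $S_T\ge 1^2+\dots+T^2\ge\frac13T^3$.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:models}, let $0<k\le d$ and $a\ge1$, and suppose that
$\E\norm{\nabla f_{i_t}(\xx_t)}^2\le G^2$ for $0\le t<T$. Then the
method~\eqref{eq:alg},~\eqref{eq:schedule} satisfies
\begin{align}
 \E f(\bar\xx_T)-f^\star\le
 \frac{2T(T+2a)}{\mu S_T}G^2
 +\frac{\mu(a-1)^3}{16S_T}\norm{\xx_0-\xx^\star}^2
 +\frac{256\,T\kappa}{\mu S_T}\Bigl(1+\frac{2d}{ak}\Bigr)\frac{d^2}{k^2}G^2\,.
 \label{eq:main}
\end{align}
\end{theorem}

\begin{corollary}[{\cite[Theorem~2.4]{SCJ}}]\label{cor:scj}
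Suppose that every $f_i$ is $L$-smooth, that $f$ is $\mu$-strongly convex, and that
$\E_i\norm{\nabla f_i(\xx_t)}^2\le G^2$ for $0\le t<T$. Let $0<k\le d$, $a>1$ and
$\alpha>4$ satisfy $a\ge\frac{(\alpha+1)d/k+\rho}{\rho+1}$, where
$\rho:=\frac{4\alpha}{(\alpha-4)(\alpha+1)^2}$. Then
\begin{align}
 \E f(\bar\xx_T)-f^\star\le
 \frac{4T(T+2a)}{\mu S_T}G^2
 +\frac{\mu a^3}{8S_T}\norm{\xx_0-\xx^\star}^2
 +\frac{64\,T(1+2\kappa)}{\mu S_T}\cdot\frac{4\alpha}{\alpha-4}\cdot
  \frac{d^2}{k^2}G^2\,. \label{eq:scj}
\end{align}
\end{corollary}
The proof will show that each term of~\eqref{eq:main} is at most half of the
corresponding term of~\eqref{eq:scj}. The next two remarks are not needed for that
proof, and we justify them in Appendix~\ref{app:remarks}.

\begin{remark}[Rate]\label{rem:rate}
For $a=\Theta(d/k)$, the bound~\eqref{eq:main} is
\begin{align*}
 \cO\left(\frac{G^2}{\mu T}+\frac{d^2}{k^2}\frac{\kappa G^2}{\mu T^2}
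 +\frac{d^3}{k^3}\frac{G^2}{\mu T^3}\right).
\end{align*}
The first term is the rate of uncompressed SGD, and it dominates once
$T\ge\kappa d^2/k^2$.
\end{remark}

\begin{remark}[Small shifts]\label{rem:shift}
The factor $1+\frac{2d}{ak}$ in~\eqref{eq:main} may be replaced by
$\frac12(4+\ln\lceil d/k\rceil)^2$. A constant shift, chosen without knowing $k$,
thus costs only a squared logarithm in the $T^{-2}$ term. The corresponding loss
in~\cite[Remark~2.5]{SCJ} is a factor $d/k$.
\end{remark}

\section{Proof Outline}\label{sec:proof}
We work under the assumptions of Theorem~\ref{thm:main} and abbreviate
\begin{align*}
 s_t&:=a+t\,, & e_t&:=\E f(\xx_t)-f^\star\,, &
 r_t&:=\bigl(\E\norm{\mm_t}^2\bigr)^{1/2}\,.
\end{align*}
Both lemmas below are proved in full in Appendix~\ref{app:lemmas}.

\paragraph{Shifting the minimizer.}
We measure progress by the distance from the iterate to a moving target,
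\begin{align*}
 \zz_t&:=\xx^\star+\mm_t\,, & D_t&:=\E\norm{\xx_t-\zz_t}^2\,.
\end{align*}
\begin{lemma}\label{lem:progress}
For $0\le t<T$,
\begin{align}
 D_{t+1}\le(1-\mu\eta_t)D_t-2\eta_te_t+\eta_t^2G^2+L\eta_tr_t^2\,.
 \label{eq:progress}
\end{align}
\end{lemma}
Without its last term, this is the textbook recursion for SGD.

\paragraph{Bounding the memory.}
The last term is of order $\eta_t^3$, whatever the shift $a\ge1$.
\begin{lemma}\label{lem:memory}
For $0\le t\le T$,
\begin{align}
 s_t^2r_t^2\le\frac{512\,G^2}{\mu^2\delta^2}\Bigl(1+\frac{2}{a\delta}\Bigr)\,.
 \label{eq:memory}
\end{align}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Multiply~\eqref{eq:progress} by $\frac{s_t^2}{2\eta_t}=\frac{\mu s_t^3}{16}$. We
have $s_t^3(1-\mu\eta_t)=s_t^3-8s_t^2\le(s_t-1)^3$, the difference being
$5s_t^2+3s_t-1>0$. Hence
\begin{align*}
 s_t^2e_t\le\frac{\mu}{16}\Bigl((s_t-1)^3D_t-s_t^3D_{t+1}\Bigr)
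 +\frac{4G^2}{\mu}s_t+\frac L2s_t^2r_t^2\,.
\end{align*}
Sum over $0\le t<T$. Because $s_{t+1}-1=s_t$, the bracket telescopes to at most
$(a-1)^3\norm{\xx_0-\xx^\star}^2$. For the other two terms use
$\sum_{t<T}s_t\le\frac12T(T+2a)$ and~\eqref{eq:memory}. Convexity gives
$\E f(\bar\xx_T)-f^\star\le\frac1{S_T}\sum_{t<T}s_t^2e_t$, and~\eqref{eq:main}
follows.\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor:scj}.}
The hypotheses imply those of Theorem~\ref{thm:main}. Since
$(\alpha-4)(\rho+1)=\alpha-4+\frac{4\alpha}{(\alpha+1)^2}\le\alpha+1$, the
condition on $a$ gives
\begin{align*}
 a\delta\ge\frac{\alpha+1}{\rho+1}\ge\alpha-4\,,
 \qquad\text{and so}\qquad
 1+\frac{2}{a\delta}\le\frac{\alpha}{\alpha-4}\,.
\end{align*}
Together with $\kappa\le\frac12(1+2\kappa)$, this shows that each term
of~\eqref{eq:main} is at most half of its counterpart
in~\eqref{eq:scj}.\hfill$\Box$

\section{Conclusion}
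SGD with memory can be analyzed as ordinary SGD aimed at the moving point
$\xx^\star+\mm_t$. Compression then enters only through the suboptimality of that
point, and smoothness is needed only at $\xx^\star$. This recovers the theorem
of~\cite{SCJ} with smaller constants and no condition linking the shift to the
compression ratio. The argument does use convexity between $\xx_t$ and the moving
point, so it does not directly cover the quasi-convex functions of~\cite{SK}.

\appendix
\section{Proofs}

\subsection{Proofs of the Two Lemmas}\label{app:lemmas}
By induction, \eqref{eq:contraction} and~\eqref{eq:identity} show that $\mm_t$ and
$\xx_t$ are square integrable for $t\le T$, so all expectations below are finite.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
By~\eqref{eq:identity},
$\xx_{t+1}-\zz_{t+1}=\xx_t-\zz_t-\eta_t\nabla f_{i_t}(\xx_t)$. Expand the square
and use that $i_t$ is independent of $(\xx_t,\zz_t)$:
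\begin{align*}
 D_{t+1}\le D_t+2\eta_t\E\lin{\nabla f(\xx_t),\zz_t-\xx_t}+\eta_t^2G^2\,.
\end{align*}
Now insert~\eqref{eq:models}, which for $\xx=\xx_t$ and $\zz=\zz_t$ reads
\[
 \lin{\nabla f(\xx_t),\zz_t-\xx_t}\le
 -\bigl(f(\xx_t)-f^\star\bigr)-\frac\mu2\norm{\xx_t-\zz_t}^2
 +\frac L2\norm{\mm_t}^2\,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Put $c:=8G/\mu$, so that $\eta_tG=c/s_t$. Apply~\eqref{eq:contraction}
conditionally on the input of the compressor, and then the triangle inequality for
the norm $(\E\norm{\cdot}^2)^{1/2}$. This gives
\begin{align}
 r_0=0\,,\qquad r_{t+1}\le\sqrt{1-\delta}\,\Bigl(r_t+\frac{c}{s_t}\Bigr)
 \quad\text{for }0\le t<T\,. \label{eq:rec}
\end{align}

\emph{The memory is bounded.} For real $u,v$ we have
$(1-\delta)(u+v)^2\le u^2+v^2/\delta$, the difference being
$\delta(u+v-v/\delta)^2+v^2$. Thus $r_{t+1}^2\le r_t^2+c^2/(\delta s_t^2)$. Since
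$\sum_{j\ge0}s_j^{-2}\le a^{-2}+\int_a^\infty s^{-2}\,\mathrm{d}s\le2/a$, it follows
that
\begin{align*}
 r_t\le R:=c\sqrt{2/(a\delta)}\qquad\text{for }0\le t\le T\,.
\end{align*}

\emph{A bounded memory decays.} Using $s_{t+1}=s_t+1$, then~\eqref{eq:rec} and
$\sqrt{1-\delta}\le1-\frac\delta2$, we get
\begin{align*}
 s_{t+1}r_{t+1}=s_tr_{t+1}+r_{t+1}\le\Bigl(1-\frac\delta2\Bigr)s_tr_t+c+R\,.
\end{align*}
By induction from $s_0r_0=0$,
\begin{align}
 s_tr_t\le\frac{2(c+R)}{\delta}\,. \label{eq:decay}
\end{align}
Squaring and using $(c+R)^2\le2c^2+2R^2$ yields~\eqref{eq:memory}.
\end{proof}

\subsection{Details for the Remarks}\label{app:remarks}
\paragraph{Remark~\ref{rem:rate}.}
Strong convexity and Jensen's inequality give
$\mu\norm{\xx_0-\xx^\star}\le\norm{\nabla f(\xx_0)}\le G$. Insert this and
$S_T\ge\frac13T^3$ in~\eqref{eq:main}. The leftover term of order
$\frac{aG^2}{\mu T^2}$ is absorbed by the $T^{-2}$ term, because $\kappa\ge1$ and
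$d/k\ge1$.

\paragraph{Remark~\ref{rem:shift}.}
The derivation of~\eqref{eq:decay} works for any $R$ that bounds $r_0,\dots,r_T$.
Unrolling~\eqref{eq:rec} and using $s_j\ge j+1$ gives
$r_t\le c\sum_{j<t}(1-\frac\delta2)^{t-j}/(j+1)$. Let $N:=\lceil1/\delta\rceil$. The
terms with $j<N$ contribute at most $1+\ln N$ to the sum, and the others at most
$\frac1N\cdot\frac2\delta\le2$. We may therefore take $R=c\,(3+\ln N)$
in~\eqref{eq:decay}. This replaces $1+\frac{2}{a\delta}$ by $\frac12(4+\ln N)^2$
in~\eqref{eq:memory}, and hence in~\eqref{eq:main}.

\end{document}
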